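# Data-Driven Factored Abstractions of Contractive Stochastic Systems from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-based data-driven abstractions need samples from every cell, so their cost is exponential in the state dimension $n$ even when the transition kernel factorizes. We remove this dependence for systems that contract in the maximum norm and are Lipschitz in independent uniform noise coordinates. No sparsity is assumed. Fix the Lipschitz constants, a finite input set, and a spatial tolerance. For specifications on $b$ coordinates, $(b/\delta)^{O(1)}\log n$ observed transitions then yield a factored abstraction whose number of states is bounded independently of $n$. Over any horizon $T$, it certifies controllers up to a probability loss $T\delta$, and its best controller is optimal up to the spatial tolerance and a loss $2T\delta$. The exponent depends on the fixed parameters and is large. We prove that both the logarithm of $n$ and a power of $1/\delta$ are necessary, and that $2^{\Omega(n)}$ transitions are needed if the noise coordinates may be dependent. The main tool is a dimension-free inverse theorem for the Fourier coefficients of Lipschitz functions.

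## 1 Introduction

A formal abstraction replaces a continuous stochastic system by a finite model on which controllers can be synthesized and certified. If the dynamics are unknown, the model must be learned. With $\kappa$ cells per axis, the usual construction collects data in each of $\kappa^n$ cells.

Nazeri, Mathiesen, Soudjani and Abate [1] use independence of the noise coordinates to estimate marginal transition probabilities only. This lowers the storage per input from order $\kappa^{2n}$ to order $n\kappa^{n+1}$, but all $\kappa^n$ source cells must still be sampled. They leave sparse dependencies, and their detection, to future work. The underlying question is whether independence can remove the exponential dependence on $n$ altogether.

We show that it can for contractive systems, because independence *creates* sparsity. Each coordinate may depend on the entire state. Along trajectories, however, its transition kernel is with high probability close to a function of the recent history of a few coordinates. Their number does not depend on $n$, and they can be found from data.

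Our contributions are the following.

- An abstraction for maximum-norm contractive systems with independent Lipschitz noise, learned from $(b/\delta)^{O(1)}\log n$ transitions, with finite-horizon soundness and near-optimality guarantees (Theorem 1).
- An inverse theorem: a bounded function that is Lipschitz in the maximum norm, and exceeds a fixed threshold on a set of measure $\delta$, has a Fourier coefficient of size $\delta^{O(1)}$ in every dimension (Theorem 2).
- Lower bounds showing that the form of the sample bound is necessary, and that neither independence nor contraction can simply be dropped (Theorem 3).

Our assumptions are stronger than those of [1], and our guarantees hold along trajectories rather than in every cell. The result determines how the cost scales. Its constants are too large for direct use.

**Paper Organization.** Section 2 reviews related work, and Sections 3 and 4 fix the model and the problem. Section 5 constructs the abstraction, Section 6 proves the lower bounds, and Section 7 concludes. Appendix A proves the inverse theorem.

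## 2 Related Work

The data-driven abstractions of [1, 2, 3] estimate transition probabilities for every abstract state–action pair. The approach of [4] avoids Lipschitz assumptions and identifies the number of observations as its main limitation. Factored abstractions of known models appear in [5, 6]. Finite factored models can be learned when the dependency graph is known [7] or has bounded in-degree [8]. We assume neither.

For known incrementally stable systems, state discretization can be avoided by using input words as abstract states [9]. Those states do not record the realized noise. Sparse sampling [10] plans independently of the size of the state space, but needs a simulator at run time and has cost exponential in the horizon.

The closest mathematical work is Austin's counterpart [12] of Friedgut's junta theorem [11]: under a product measure, maximum-norm Lipschitz functions are close to functions of boundedly many variables. For related problems on finite product spaces, polynomial bounds on the number of variables are known [13, 14]. Such bounds leave an exponentially large table to learn, and they concern the noise variables, which we do not observe. We address both obstacles.

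Fourier sparsity of low-influence Boolean functions is studied in [15], where the exponent carries an extra logarithm. Learning bounded low-degree polynomials from logarithmically many samples is studied in [16], and learning Euclidean Lipschitz functions in [17].

Our proof uses the log-Sobolev minimizers of Rothaus [18]. Gaining a logarithm separately in each coordinate is an idea from [20], and our selection rule is a minimum-distance estimate in the sense of [21].

## 3 Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm, and "Lipschitz" refers to it. For distributions on $\mathbb R$, we write $W_\infty(\gamma,\gamma')\le r$ if they have a coupling whose components differ by at most $r$. Equivalently,
$$\gamma'(-\infty,y-r]\le\gamma(-\infty,y]\le\gamma'(-\infty,y+r]\quad\text{for all }y .$$
A $W_\infty$-ball is therefore given by intervals on cumulative probabilities.

A *factored model* assigns to each abstract history $h$ and input $u$ a nonempty compact set $\Gamma(h,u)$ of product distributions on a finite grid. The set is specified by one ambiguity set per marginal. A scheduler $\sigma$ maps histories to inputs.

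Given a set of accepted paths of length $T$, let $V^\sigma_T$ be its indicator and put
$$V^\sigma_t(h)=\min_{\gamma\in\Gamma(h,\sigma(h))}\sum_s\gamma(s)V^\sigma_{t+1}(hs).$$
The robust satisfaction probability is $V_0^\sigma$. Maximizing over the input at each step gives the optimal values $V_t^\star$ and a scheduler $\sigma^\star$ that attains them.

## 4 Problem Statement

The state space is $X=[0,1]^n$, the input set $U$ is finite, and the initial state $x_0$ is known. The unknown dynamics are
$$x_{t+1,i}=f_i(x_t,u_t,v_{t,i}),\qquad i=1,\dots,n .$$

**Assumption 1 (Independent noise).** The variables $v_{t,i}$ are independent and uniform on $[0,1]$. They are not observed.

**Assumption 2 (Contraction and Lipschitz noise).** For known constants $L\in(0,1)$ and $L_v\ge1$,
$$|f_i(x,u,p)-f_i(x',u,p')|\le L\|x-x'\|+L_v|p-p'| .$$

The noise condition allows noise-free coordinates, and additive noise with an unknown density that is bounded below on its supporting interval.

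We may assume that $f_i(x,u,\cdot)$ is nondecreasing, so that it is the quantile function of the $i$-th marginal. Indeed, monotone rearrangement preserves the kernel and does not increase uniform distances. It also preserves $L_v$, because an $L_v$-Lipschitz function spends measure at least $r/L_v$ in each subinterval of its range of length $r$.

A specification concerns a nonempty set $O$ of *monitored* coordinates. It is a Borel set $\Phi\subseteq([0,1]^O)^T$ of trajectories at times $1,\dots,T$. For example, $\Phi$ may be the set of length-$T$ good prefixes of an $\omega$-regular property. Its tightening by a margin $r$ is
$$\Phi^{-r}=\{y:\operatorname{dist}(y,\Phi^c)\ge r\}.$$
We write $\mathbb P^\pi$ for the law of the system under a history-dependent policy $\pi$.

**Remark 1.** Global properties can also be monitored. Let $o:X\to[0,1]$ be known and 1-Lipschitz, such as $\max_i x_i$ or the distance to a set. Appending the coordinate $y_{t+1}=L\,o(x_t)$ preserves both assumptions.

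Fix a tolerance $\varepsilon\in(0,1)$ and set
$$q=\Big\lceil\frac{18L_v}{(1-L)\varepsilon}\Big\rceil,\qquad \xi=\frac{L_v}{2q},\qquad \eta=7\xi\le\frac{(1-L)\varepsilon}{5}.$$
Let $k$ be the least positive integer with $L^k\le\xi/4$. In Section 5, $C$ and $C_1$ denote constants that depend only on $L,L_v,|U|,\varepsilon$. The value of $C$ may change between occurrences.

**Definition 1 (Dataset).** For each word in $U^{2k+1}$, the dataset contains $N$ independent trajectories that start at $x_0$ and use that input word.

**Problem 1.** From the dataset, construct a finite factored model that, with confidence $1-\beta$, certifies lower bounds on $\mathbb P^\pi(\Phi)$ for refined schedulers. The best certified bound should be close to or above $\sup_\pi\mathbb P^\pi(\Phi^{-\varepsilon})$.

## 5 Data-Driven Abstraction Framework

**Theorem 1.** Suppose Assumptions 1 and 2 hold. There is a constant $C=C(L,L_v,|U|,\varepsilon)$ with the following property. Let $\delta,\beta\in(0,1/2]$ and
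$$N\ge(|O|/\delta)^C\log(2n/\beta).$$
Then Algorithm 1 returns a set $J\supseteq O$ of at most $(|O|/\delta)^C$ coordinates and a finite factored model on these coordinates. With probability at least $1-\beta$ over the dataset, the following hold for all $T$ and all $\Phi$ simultaneously.

1. **Soundness.** Every scheduler $\sigma$ refines to a policy $\pi_\sigma$ that reads only the coordinates in $J$ and satisfies
$$\mathbb P^{\pi_\sigma}(\Phi)\ge V_0^\sigma-T\delta .$$
2. **Near-optimality.** With the supremum taken over all policies that observe the full state,
$$V_0^\star\ge\sup_\pi\mathbb P^\pi(\Phi^{-\varepsilon})-T\delta .$$

The number of abstract states is bounded independently of $n$. For fixed $L,L_v,|U|,\varepsilon,\delta,|O|$, the construction takes a number of arithmetic operations polynomial in $n$ and $N$.

In particular, a total loss $\Delta$ over horizon $T$ costs $(T|O|/\Delta)^{O(1)}\log(2n/\beta)$ transitions. Monitoring all $n$ coordinates costs polynomially many transitions in $n$, although we claim no polynomial running time in that case.

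### 5.1 Abstraction

At time $t$, let $\omega_t$ be the word of the last $\min(t,2k)$ inputs, and let
$$z_t=(x_{\max(t-k+1,0)},\dots,x_t)$$
be the *window* of recent states. Divide $[0,1]$ into $q$ equal bins.

**Definition 2 (Local model).** A local model of coordinate $i$ with parent set $P_i$ is a function $g_i(\omega,z,u,p)\in[0,1]$ that is constant in $p$ on each bin, is $L$-Lipschitz in $z$, and depends on $z$ only through the coordinates in $P_i$. It is *accurate at time $t$* if
$$|g_i(\omega_t,z_t,u,p)-f_i(x_t,u,p)|\le\eta\quad\text{for all }u,p .$$

**Proposition 1 (Learning one marginal).** There is a constant $C_1$ such that, for all $\delta',\beta'\in(0,1/2]$, a dataset with $N\ge\delta'^{-C_1}\log(2n/\beta')$ yields a local model of coordinate $i$ with $|P_i|\le\delta'^{-C_1}$ and the following guarantee. With probability at least $1-\beta'$, for every policy and every $t$, the model is inaccurate at time $t$ with probability at most $\delta'$.

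Sections 5.2 and 5.3 prove this proposition. Parents have parents of their own, so we follow the learned graph for $k$ generations.

**Algorithm 1.** Set $J_{-1}=\emptyset$, $J_0=O$ and $b_0=|O|$. For $r=0,\dots,k-1$:

1. Put $\delta_r=\delta/(kb_r)$ and $b_{r+1}=b_r(1+\delta_r^{-C_1})$.
2. For each $i\in J_r\setminus J_{r-1}$, learn $(g_i,P_i)$ with $\delta'=\delta_r$ and $\beta'=\beta/(kn)$.
3. Let $J_{r+1}$ be the union of $J_r$ and these parent sets.

Return $J=J_k$ and the following model.

**States.** Let $\mathbb G$ be the multiples of $1/\lceil1/\eta\rceil$ in $[0,1]$. Rounding to $\mathbb G$ moves a point by at most $\eta/2$. The model generates points $s_t\in\mathbb G^J$, starting from the rounded initial state. Its state consists of $\omega_t$ and the window $\hat z_t$ of the sequence $(s_t)$.

**Transitions.** The inputs are those of $U$. For $i\in J_{k-1}$, the marginal ambiguity set contains the distributions on $\mathbb G$ within $W_\infty$-distance $2\eta$ of the law of $g_i(\omega_t,\hat z_t,u,v)$, where $v$ is uniform. For $i\in J_k\setminus J_{k-1}$, it contains all distributions on $\mathbb G$.

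**Specification and refinement.** A path is accepted if its restriction to $O$ lies in $\Phi^{-\eta}$. The policy $\pi_\sigma$ applies $\sigma$ to the rounded history of the coordinates in $J$.

*Proof of Theorem 1.* By induction, $|J_r|\le b_r\le(|O|/\delta)^C$. Hence $N$ is large enough for every call to Proposition 1. The coordinates that are visited depend on the data, so we take a union bound over all $n$ coordinates and all $k$ levels. With probability at least $1-\beta$, all these calls succeed. Fix such a dataset.

Call time $t$ *good* if all the learned models are accurate at time $t$. Under every policy, each time is bad with probability at most $\sum_rb_r\delta_r=\delta$.

*Soundness.* Run $\pi_\sigma$, and let $h_t$ be the rounded history. At a good time, for each $i\in J_{k-1}$, the rounded value of $x_{t+1,i}$ differs from $g_i(\omega_t,\hat z_t,u_t,v_{t,i})$ by at most
$$\eta/2+\eta+L\eta/2\le2\eta .$$
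By Assumption 1, the conditional law of the rounded successor is a product, so it belongs to $\Gamma(h_t,u_t)$.

Thus $V_t^\sigma(h_t)$ does not decrease in conditional expectation at good times, and it decreases by at most 1 at bad times. It follows that $\mathbb E V_T^\sigma(h_T)\ge V^\sigma_0-T\delta$. If the rounded path lies in $\Phi^{-\eta}$, the concrete path lies in $\Phi$.

*Near-optimality.* Fix $\pi$. We construct a concrete path and an abstract path together. Given their past, let $\pi$ choose $u_t$, and let $\bigotimes_i\gamma_i\in\Gamma(h_t,u_t)$ minimize the expectation of $V^\star_{t+1}$. Independently across coordinates, draw a uniform $v_{t,i}$ and, if $i\in J$, a point $s_{t+1,i}\sim\gamma_i$. For $i\in J_{k-1}$, couple them so that
$$|s_{t+1,i}-g_i(\omega_t,\hat z_t,u_t,v_{t,i})|\le2\eta .$$
The concrete path driven by these noises has law $\mathbb P^\pi$, and $V_t^\star(h_t)$ is a supermartingale.

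Suppose that the times $0,\dots,T-1$ are good for the concrete path. We claim that
$$|s_{t,i}-x_{t,i}|\le e_r:=\frac{3\eta}{1-L}+L^{k-r}\qquad(i\in J_r,\ t\le T).$$
This is immediate for $t=0$ and for $r=k$. If $i\in J_r\setminus J_{r-1}$ with $r<k$, its parents lie in $J_{r+1}$. Induction on $t$ bounds its next error by $2\eta+Le_{r+1}+\eta=e_r$. Since $e_r$ increases with $r$, the claim follows.

We have $e_0+\eta\le\varepsilon$. Hence, on this event, the abstract path is accepted whenever the concrete path lies in $\Phi^{-\varepsilon}$. The supermartingale inequality gives $V_0^\star\ge\mathbb P^\pi(\Phi^{-\varepsilon})-T\delta$.

The number of states is bounded in terms of $|J|,k,|U|,\eta$. The operation count is given at the end of Section 5.3. ∎

### 5.2 Sparse dependencies from independent noise

Let $\mathbb T^m=(\mathbb R/\mathbb Z)^m$ carry the uniform measure $\mu$, and write $\widehat G(\alpha)$, $\alpha\in\mathbb Z^m$, for Fourier coefficients.

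**Theorem 2 (Inverse theorem).** There is an absolute constant $C_0$ with the following property. Let $\epsilon,\delta\in(0,1/2]$ and $K=C_0\epsilon^{-6}\log(1/\delta)$. If $G:\mathbb T^m\to[-1,1]$ is 1-Lipschitz and $\mu(|G|\ge\epsilon)\ge\delta$, then some $\alpha$ with $\|\alpha\|_2^2\le K$ satisfies $|\widehat G(\alpha)|\ge e^{-K}$.

The proof is in Appendix A. We use two consequences, in which probabilities refer to the uniform measure on $[0,1]^m$.

**Lemma 1.** Let $\Lambda\ge1$ and $\tau,\delta\in(0,1/2]$. There is $c=c(\Lambda,\tau)$ such that:

(a) Every $\Lambda$-Lipschitz $F:[0,1]^m\to[0,1]$ is, with probability at least $1-\delta$, within $\tau$ of a function of at most $\delta^{-c}$ coordinates.

(b) For every $D\ge1$ there is a finite family $\mathcal G$ of piecewise linear $L$-Lipschitz functions $[0,1]^D\to[0,1]$, with $\log|\mathcal G|\le(D/\delta)^c$, that has the following property. For every $m$, every $\Lambda$-Lipschitz $Z:[0,1]^m\to[0,1]^D$ and every $L$-Lipschitz $g^*:[0,1]^D\to[0,1]$, some $g\in\mathcal G$ satisfies $\mathbb P(|g(Z)-g^*(Z)|>\tau)\le\delta$.

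*Proof.* Transfer functions to the torus by the map $y\mapsto2\operatorname{dist}(y,\mathbb Z)$ in each coordinate. This map preserves measure and is 2-Lipschitz, and the resulting functions have real Fourier coefficients. Put $K=C_0(4\Lambda/\tau)^6\log(1/\delta)$. For $\Lambda$-Lipschitz $F,F'$ with values in $[0,1]$, Theorem 2 applied to $(F-F')/(4\Lambda)$ gives
$$\max_{\|\alpha\|_2^2\le K}|\widehat F(\alpha)-\widehat{F'}(\alpha)|<e^{-K}\quad\Longrightarrow\quad\mathbb P(|F-F'|>\tau)\le\delta .\tag{1}$$

(a) By Parseval's identity, at most $e^{2K}$ frequencies with $\|\alpha\|_2^2\le K$ have $|\widehat F(\alpha)|\ge e^{-K}$. Together they involve at most $Ke^{2K}$ coordinates. Apply (1) with $F'$ the conditional expectation of $F$ given these coordinates.

(b) Use the value of $K$ for accuracy $\tau/3$ and failure probability $\delta/(D+1)$. For each of the functions $Z_1,\dots,Z_D,g^*\circ Z$, round the coefficients with $\|\alpha\|_2^2\le K$ towards zero to multiples of $e^{-K}/2$. Call the result the *signature* of $(Z,g^*)$.

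A signature has at most $4(D+1)e^{2K}$ nonzero entries, each involving at most $K$ variables. Permute the variables so that those involved come first. This does not change the law of $Z$. The signature is now described by at most $(D/\delta)^c$ bits, independently of $m$.

Choose one pair $(Z',g')$ for each signature that occurs. Suppose $(Z,g^*)$ has the same signature, and add dummy variables so that the domains agree. By (1), with probability at least $1-\delta$,
$$\|Z-Z'\|\le\tau/3\quad\text{and}\quad|g^*(Z)-g'(Z')|\le\tau/3 .$$
On this event $|g'(Z)-g^*(Z)|\le2\tau/3$. Finally, replace $g'$ by
$$z\mapsto\min\Big\{1,\ \min_y\big(g'(y)+L\|z-y\|\big)\Big\},$$
where $y$ ranges over a finite grid fine enough to change $g'$ by at most $\tau/3$. ∎

Part (a) gives sparsity in the hidden noise. The next lemma converts it into sparsity in the observed states.

**Lemma 2 (Sparsity in the observed history).** Fix an input word of length $t\le2k$, an $L$-Lipschitz $F:X\to[0,1]$, and $\delta\in(0,1/2]$. There is an $L$-Lipschitz function $g^*$ of at most $\delta^{-C}$ entries of $z_t$, with values in $[0,1]$, such that
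$$\mathbb P\big(|g^*(z_t)-F(x_t)|>\xi/2\big)\le\delta .$$

*Proof.* By Assumption 2, each state is a $\Lambda$-Lipschitz function of the whole noise array $v$, with $\Lambda=L_v/(1-L)$. Put $\tau=\xi/(16k)$ and $j=\min(t,k)$.

For $r=0,\dots,j$ we construct a list $y^r$ of $D_r$ entries of $(x_{t-r+1},\dots,x_t)$ and a function $H_r$ with values in $[0,1]$ such that
$$|H_r(y,x)-H_r(y',x')|\le L\max\{\|y-y'\|,\ L^r\|x-x'\|\},\tag{2}$$
$$\mathbb P\big(|H_r(y^r,x_{t-r})-F(x_t)|>4r\tau\big)\le r\delta/k .\tag{3}$$
Start with the empty list and $H_0=F$.

Given $H_r$ with $r<j$, put $s=t-r$ and $A(v)=H_r(y^r(v),x_s(v))$. Apply Lemma 1(a) to $A$ and to every entry of $y^r$, with accuracy $\tau$ and failure probability $\delta/(2k(D_r+1))$. Let $P$ be the set of indices $i$ such that $v_{s-1,i}$ occurs in one of the approximations.

Obtain $v'$ from $v$ by replacing $v_{s-1,i}$ with a fresh uniform variable $\tilde v_i$ for each $i\notin P$. Both arrays are uniform, and every approximation takes the same value on them. Thus, with probability at least $1-\delta/k$,
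$$\|y^r(v)-y^r(v')\|\le2\tau\quad\text{and}\quad|A(v)-A(v')|\le2\tau .$$
On this event, (2) gives
$$|H_r(y^r(v),x_s(v'))-A(v)|\le4\tau .$$
By Fubini's theorem, we can fix a value of $\tilde v$ for which this inequality still fails with probability at most $\delta/k$.

The vector $x_s(v')$ agrees with $x_s(v)$ on $P$. Outside $P$, its entries are $f_i(x_{s-1}(v),u_{s-1},\tilde v_i)$. We therefore append the entries of $x_s$ in $P$ to the list and define
$$H_{r+1}((y,y_P),x)=H_r\Big(y,\big(y_P,\,(f_i(x,u_{s-1},\tilde v_i))_{i\notin P}\big)\Big).$$
Then (2) follows from Assumption 2, and (3) follows from a union bound.

At each step $D_{r+1}+1\le((D_r+1)/\delta)^C$. There are at most $k$ steps, so $D_j\le\delta^{-C}$. Set $g^*=H_j(\cdot,x_0)$. If $j=t$, this substitution causes no error. Otherwise (2) bounds its error by $L^{k+1}\le\xi/4$. Since $4k\tau=\xi/4$, the lemma follows. ∎

**Remark 2.** The history is needed although the system is Markov. Let coordinates $a$ and $b_{lj}$, for $l\le M$ and $j\le\ell$, be redrawn uniformly at every step. Let
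$$c_l^+=\tfrac12\min(a,\min_jb_{lj}),\qquad y^+=\tfrac12\max_lc_l .$$
For $t\ge2$ and large $M$, the value $y_{t+1}$ is close to $a_{t-1}/4$. However, each $c_{l,t}$ equals $\frac12\min_jb_{lj,t-1}$ except with probability $1/(\ell+1)$. Any $D\ll\ell$ coordinates of $x_t$ are therefore almost independent of $a_{t-1}$.

### 5.3 Learning the marginals from data

*Proof of Proposition 1.* A *task* consists of a word $\omega$ of length at most $2k$, an input $u$, and a bin midpoint $p$. The dataset provides $N$ independent copies of $(z,Y)$. Here $z$ is the window after applying $\omega$, with last state $x$, and $Y=f_i(x,u,v)$ is the next value of coordinate $i$.

We want to estimate $\theta(z)=f_i(x,u,p)$. Put $s=1/(2q)$, so that $L_vs=\xi$. Monotonicity and Assumption 2 give
$$\mathbb P(Y\le\theta+\xi\mid z)\ge p+s,\qquad\mathbb P(Y<\theta-\xi\mid z)\le p-s .\tag{4}$$
Let $\delta_0=\delta'/(26q^2|U|^{2k+1})$.

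*1) Candidates.* Apply Lemma 2 with failure probability $\delta_0/2$, and let $D$ be its bound on the number of entries. Apply Lemma 1(b) with $\Lambda=L_v/(1-L)$, accuracy $\xi/2$ and failure probability $\delta_0/2$. A candidate is a member of $\mathcal G$ applied to a $D$-tuple of entries of $z$, with repetitions allowed.

The number $M$ of candidates satisfies
$$M\le|\mathcal G|(kn)^D,\qquad\log M\le\delta'^{-C}\log(2n).$$
Some candidate $g^\circ$ has $\mathbb P(|g^\circ-\theta|>\xi)\le\delta_0$.

*2) Counting marginal transitions.* For candidates $g,g'$, define
$$R(g,g')=\mathbb E\Big[\mathbf 1\{g>g'+4\xi\}\Big(\mathbf 1\Big\{Y\le\frac{g+g'}2\Big\}-p\Big)\Big],$$
$$S(g)=\max_{g'}\max\{R(g,g'),-R(g',g)\}.$$
Let $\hat g$ minimize the empirical version of $S$.

Where $|g^\circ-\theta|\le\xi$ and $g>g^\circ+4\xi$, the midpoint of $g$ and $g^\circ$ exceeds $\theta+\xi$. Where instead $g^\circ>g+4\xi$, it is below $\theta-\xi$. Hence (4) yields
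$$R(g,g^\circ)\ge s\,\mathbb P(g>g^\circ+4\xi)-2\delta_0,\qquad -R(g^\circ,g)\ge s\,\mathbb P(g^\circ>g+4\xi)-2\delta_0 .\tag{5}$$
In particular, $S(g^\circ)\le2\delta_0$.

*3) Confidence.* The number of tasks is a constant. By Hoeffding's inequality and a union bound, with probability at least $1-\beta'$ all empirical values of $R$, in all tasks, are within $\delta_0$ of their means. Then $S(\hat g)\le4\delta_0$, and (5) gives
$$\mathbb P(|\hat g-\theta|>5\xi)\le12\delta_0/s+\delta_0\le26q\delta_0 .$$

Define $g_i(\omega,\cdot,u,\cdot)$ on each bin to be the corresponding $\hat g$. Let $P_i$ collect all the coordinates used. Passing from a midpoint to the rest of its bin adds an error of at most $\xi$.

*4) All policies and all times.* Fix $t$. For every word $\omega$ of length $\min(t,2k)$, consider the run from $x_0$ that uses $\omega$ and the last $\min(t,2k)$ noise vectors of the actual run. By a union bound over tasks, with probability at least $1-\delta'$ the model has error at most $6\xi$ at the end of all these runs, for all $u$ and $p$.

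One of these words is the word that the policy actually used. If $t\le2k$, the corresponding window equals $z_t$. If $t>2k$, contraction shows that it is within $L^{k+1}$ of $z_t$. The error is $2L$-Lipschitz in the window, so it is at most $6\xi+2L^{k+2}\le\eta$. ∎

With the parameters fixed as in Theorem 1, the families $\mathcal G$ are fixed finite objects that do not depend on $n$ and can be built into the algorithm. Algorithm 1 then solves a bounded number of tasks, each in $O(M^2N)$ operations with $M=O(n^D)$. This proves the operation count.

## 6 Lower Bounds

Let $n\ge2$, $O=\{1\}$, $U=\{-1,1\}$, $\varepsilon\le1/100$ and $\Delta\le1/16$. Consider any procedure that is given $\Phi$ and observes $N$ transitions, possibly at adaptively chosen states and inputs. Call it *successful* on a class if, for every system in the class, it returns with probability at least $7/8$ a policy $\hat\pi$ such that
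$$\mathbb P^{\hat\pi}(\Phi)\ge\sup_\pi\mathbb P^\pi(\Phi^{-\varepsilon})-\Delta .$$

**Theorem 3.** Let $L_v=1$. A procedure that is successful for all specifications of the stated horizon must satisfy the following bounds.

(a) Under Assumptions 1 and 2 with $L=1/2$ and $T=2$,
$$N\ge\frac{\log((n-1)/5)}{\log(1/\varepsilon)}\quad\text{and}\quad N\ge2^{\ell-1},\qquad \ell=\min\Big\{n-1,\Big\lfloor\frac{\log(1/(8\Delta))}{8\varepsilon}\Big\rfloor\Big\}.$$

(b) If, in (a), the uniform noise coordinates may be dependent, then $N\ge2^{n-2}$.

(c) If the noise is independent but $L=2$, then $N\ge2^{\Omega(n/\log n)}$ for some $T=O(\log n)$.

*Proof.* All coordinates start at $1/2$, and unused coordinates stay there. Let $c_1,\dots,c_\ell$ be the deviations from $1/2$ of $\ell$ unmonitored *cue* coordinates. Unless stated otherwise, the cue coordinates are redrawn uniformly at every step.

*A hidden table.* For a table $\chi:\{\pm1\}^\ell\to\{\pm1\}$, let the monitored coordinate $y$ evolve by
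$$y^+=\tfrac12+\tfrac12u\,\chi(\operatorname{sign}c)\min_j|c_j| .$$
This map is $\frac12$-Lipschitz. Indeed, if $c_j$ and $c'_j$ have different signs, the two minima sum to at most $|c_j-c_j'|$.

Take $\Phi=\{y_T\ge\frac12-\varepsilon\}$. The input $u=\chi(\operatorname{sign}c)$ ensures $\Phi^{-\varepsilon}$. A violation of $\Phi$ occurs exactly when the last input is wrong and $\min_j|c_j|>2\varepsilon$ at time $T-1$. Let $p$ be the probability of the latter event.

In each construction below, $c=0$ before time $T-1$. At time $T-1$, its signs are uniform and independent of its magnitudes. Choose $\chi$ uniformly at random. Each observed transition reveals at most one entry, so the expected violation probability is at least $\frac p2(1-N2^{-\ell})$. For a successful procedure it is at most $\Delta+p/8$. Hence $p\ge8\Delta$ implies $N\ge2^{\ell-1}$.

For the second bound in (a), we have $p=(1-4\varepsilon)^\ell\ge e^{-8\varepsilon\ell}\ge8\Delta$.

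For (b), take $\ell=n-1$ and cue noises $v_j=\frac12+\frac12B_jW$. Here the $B_j$ are independent fair signs and $W$ is a single independent uniform variable. Each $v_j$ is uniform, and $p=1-4\varepsilon\ge1/2$.

For (c), pass each centred noise through a chain of $d=\lceil\log_2\ell\rceil$ further coordinates. Each doubles the deviation of its predecessor and clips it to $[-\frac12,\frac12]$. The ends of the chains are the cues. This uses $\ell(d+1)+1$ coordinates and horizon $T=d+2$, and $p=(1-4\varepsilon2^{-d})^\ell\ge1/2$.

*A hidden parent.* For the first bound in (a), take $n-1$ cues and an unknown index $j$. Let
$$y^+=\tfrac12+\tfrac12uc_j+\varepsilon(v_1-\tfrac12),\qquad\Phi=\{y_2\ge\tfrac12-2\varepsilon\}.$$
The input $\operatorname{sign}c_j$ ensures $\Phi^{-\varepsilon}$, and the wrong input violates $\Phi$ whenever $|c_j|>5\varepsilon$. A policy with violation probability at most $\Delta$ therefore errs with probability at most $\Delta+10\varepsilon<1/4$. Its input has correlation at least $1/2$ with $\operatorname{sign}c_j$. By Bessel's inequality, one policy achieves this for at most four indices.

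For each $j$, the law of the observations has density at most $\varepsilon^{-N}$ with respect to the experiment in which $y^+$ is uniform. Summing the success probabilities over $j$ gives $\frac78(n-1)\le4\varepsilon^{-N}$. ∎

## 7 Conclusion & Future Work

For maximum-norm contractive systems with Lipschitz noise, at fixed horizon and accuracy and with a fixed number of monitored coordinates, independence reduces the sample complexity of synthesis from exponential to logarithmic in the dimension. A sparse dependency graph need not be assumed. An approximate one exists over a short history and can be learned.

The main open question is the exponent of $1/\delta$. Theorem 3 shows that it grows at least linearly in $1/\varepsilon$, while the recursions in Lemma 2 and Algorithm 1 make our upper bound much larger. It is also open whether the running time can be polynomial in $1/\delta$, and whether contraction can be replaced by stabilizability.

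## A Proof of the Inverse Theorem

We construct a probability density under which $G$ has positive mean and whose square root is concentrated on few frequencies. The density minimizes an energy that penalizes weak dependence on many coordinates. In this appendix all constants are absolute.

For a smooth positive density $\rho$ on $\mathbb T^m$, write
$$I_i(\rho)=\int\frac{(\partial_i\rho)^2}{\rho},\qquad \mathrm D(\rho)=\int\rho\log\rho .$$
We use two known results.

- **Log-Sobolev inequality** ([19] and tensorization). We have $8\pi^2\mathrm D(\rho)\le\sum_iI_i(\rho)$.
- **Existence of minimizers** ([18], for a flat torus). Let $b_i>0$, $a>0$, and let $W$ be smooth. On $\{\phi\in H^1:\|\phi\|_2=1\}$, the functional
$$\mathcal F(\phi)=4\sum_ib_i\int(\partial_i\phi)^2-a\int\phi^2\log\phi^2-\int W\phi^2$$
attains its minimum at a smooth, strictly positive function.

Put $r=\epsilon/10$ and $d=\log(2/\delta)\ge1$. Convolution with a smooth probability kernel does not increase the Lipschitz constant or the modulus of any Fourier coefficient. After such a convolution and possibly a change of sign, we may assume that $G$ is smooth and
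$$|G|\le1,\qquad\sum_i|\partial_iG|\le1,\qquad\mu(G\ge5r)\ge e^{-d}.$$
Set $\lambda=20d/r^3$ and $a=1/120$.

### A.1 A trial density

**Lemma 3.** There is a smooth positive density $\rho_1$ with $\int G\rho_1\ge3r$ and $\sum_iI_i(\rho_1)\le\lambda r$.

*Proof.* Let $\rho_0=e^{dG/r}/Z$, where $Z$ is the normalizing constant. Then $\log Z\ge4d$, and $\mathrm D(\rho_0)\ge0$ gives $\int G\rho_0\ge4r$. Also $\sum_i\int|\partial_i\rho_0|\le d/r$.

Let $\kappa(y)=r^{-1}\cos^2(\pi y/2r)$ on $[-r,r]$. This is a probability density with $\int\kappa'^2/\kappa=\pi^2/r^2$. Put $\rho_1=\rho_0*\kappa^{\otimes m}$. Since $G$ is 1-Lipschitz, $\int G\rho_1\ge3r$.

Let $g$ be smooth and positive on the circle, and let $g_y$ be its minimum on $[y-r,y+r]$. Since $\int\kappa'=0$, the Cauchy–Schwarz inequality gives
$$(g*\kappa)'(y)^2=\Big(\int\kappa'(y')\big(g(y-y')-g_y\big)dy'\Big)^2\le(g*\kappa)(y)\,\frac{\pi^2}{r^2}\int_{y-r}^{y+r}|g'| .$$
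Hence $\int((g*\kappa)')^2/(g*\kappa)\le(2\pi^2/r)\int|g'|$. Apply this in coordinate $i$ to $\rho_0$ convolved in all the other coordinates. Summing over $i$ yields $\sum_iI_i(\rho_1)\le2\pi^2d/r^2\le\lambda r$. ∎

### A.2 The penalized problem

For $\theta\in[0,1]$ and weights $\ell\in[0,\log m]^m$, define
$$E_\theta(\rho,\ell)=\sum_iI_i(\rho)-a\mathrm D(\rho)-\lambda\int G\rho+\theta\sum_i\big(\ell_iI_i(\rho)+e^{-\ell_i}\big).$$
Let $V(\theta)$ be its infimum over $(\rho,\ell)$. Lemma 3 gives $V(0)\le-2\lambda r$.

For fixed $\ell$, and up to an additive constant, this is the functional $\mathcal F$ with $\phi=\sqrt\rho$, $b_i=1+\theta\ell_i$ and $W=\lambda G$. The minimum of $\mathcal F$ is finite and concave in $b\in(0,\infty)^m$, hence continuous. So a joint minimizer $(\rho,\ell)$ exists, with $\rho$ smooth and positive.

For $\theta>0$, optimality in $\ell_i$ shows that $e^{-\ell_i}$ equals $I_i=I_i(\rho)$ clipped to $[1/m,1]$. Thus
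$$e^{-\ell_i}\le I_i+1/m,\qquad\text{and}\qquad I_i\le e^{-\ell_i}\ \text{ whenever }\ell_i>0 .\tag{6}$$

**Lemma 4.** Let $\theta\in(0,1]$, and let $(\rho,\ell)$ be such a minimizer. Then, for every $i$,
$$(1+\ell_i)I_i\le C\theta^{-1/2}\lambda\int|\partial_iG|\rho .$$

*Proof.* Expectations and probabilities are taken under $\rho$. Put
$$\mathcal E(h)=\sum_jb_j\,\mathbb E(\partial_jh)^2,\qquad\operatorname{Ent}(h^2)=\mathbb E\big[h^2\log(h^2/\mathbb Eh^2)\big].$$

*Step 1: the minimizer satisfies a log-Sobolev inequality.* The Euler–Lagrange equation for $\phi=\sqrt\rho$ is
$$-4\sum_jb_j\partial_j^2\phi-a\phi\log\phi^2-\lambda G\phi=\mathcal F(\phi)\,\phi .\tag{7}$$
Let $h\in C^1$ with $\mathbb Eh^2=1$. Multiplying (7) by $h^2\phi$ and integrating by parts gives
$$\mathcal F(h\phi)=\mathcal F(\phi)+4\mathcal E(h)-a\operatorname{Ent}(h^2).$$
By minimality and homogeneity, every $h\in C^1$ satisfies
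$$a\operatorname{Ent}(h^2)\le4\mathcal E(h).\tag{8}$$

*Step 2: an energy identity.* Fix $i$, and put $s=\partial_i\log\rho$ and $z=\sqrt\theta\,s$. Then $\mathbb Ez^2=\theta I_i$. Dividing (7) by $\phi$ and differentiating in coordinate $i$ gives
$$-\frac2\rho\sum_jb_j\,\partial_j(\rho\,\partial_jz)=az+\sqrt\theta\,\lambda\,\partial_iG .\tag{9}$$

Let $\zeta=e^{-\ell_i/4}$ and define the odd $C^1$ functions
$$H(y)=\frac{y}{(\zeta+|y|)^{1/4}(1+|y|)^{1/2}},\qquad\psi(y)=\int_0^yH'^2 .$$
Logarithmic differentiation shows that $\frac14\le yH'(y)/H(y)\le1$ for $y\neq0$. Therefore $H'(y)^2\le(\zeta+|y|)^{-1/2}(1+|y|)^{-1}$, and integration gives
$$|\psi|\le\pi,\qquad y\psi(y)\le\frac{2y^2}{\sqrt{\zeta+|y|}}\le3H(y)^2(1+y^2).$$

Put $h=H(z)$. Multiply (9) by $\psi(z)\rho$ and integrate. Since $z^2\le s^2$, we obtain
$$2\mathcal E(h)\le3a\,\mathbb E[h^2(1+s^2)]+\pi\sqrt\theta\,\lambda\,\mathbb E|\partial_iG| .\tag{10}$$

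*Step 3: two estimates in coordinate $i$.* The identity $\int\partial_i(sh^2\rho)=0$ reads
$$\mathbb Es^2h^2=-\mathbb E[h^2\partial_is+2sh\,\partial_ih].$$
From $|H(z)|\le4|z|H'(z)$ we get $|h\,\partial_is|\le4|s\,\partial_ih|$. Thus $\mathbb Es^2h^2\le6\,\mathbb E|sh\,\partial_ih|$, and the Cauchy–Schwarz inequality gives
$$\mathbb Es^2h^2\le36\,\mathbb E(\partial_ih)^2 .\tag{11}$$

On each circle in direction $i$, the function $\log\rho$ has a critical point, where $h\phi$ vanishes. Wirtinger's inequality on these circles, followed by (11), gives
$$\mathbb Eh^2\le\pi^{-2}\,\mathbb E\big(\partial_ih+\tfrac12sh\big)^2\le3\,\mathbb E(\partial_ih)^2 .\tag{12}$$

By (11), (12) and $b_i\ge1$, the first term on the right of (10) is at most $117a\,\mathcal E(h)\le\mathcal E(h)$. Hence
$$\mathcal E(h)\le\pi\sqrt\theta\,\lambda\,\mathbb E|\partial_iG| .\tag{13}$$

*Step 4: gaining the factor $\ell_i$.* Let $A=\{|z|>\zeta\}$. By (6) and Markov's inequality, $\mathbb P(A)\le e^{-\ell_i/2}$; this is trivial if $\ell_i=0$. Apply the entropy inequality
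$$\mathbb E[h^2g]\le\operatorname{Ent}(h^2)+\mathbb Eh^2\cdot\log\mathbb Ee^g$$
with $g=\frac12\ell_i\mathbf 1_A$, for which $\mathbb Ee^g\le2$. Together with (8) and (12), it yields
$$(1+\ell_i)\,\mathbb E[h^2\mathbf 1_A]\le C\mathcal E(h).\tag{14}$$

Considering the ranges $|z|\le\zeta$, $\zeta<|z|\le1$ and $|z|>1$ separately shows that
$$z^2\le3\sqrt\zeta\,h^2+3h^2\mathbf 1_A+3\theta s^2h^2 .$$
Multiply by $1+\ell_i$ and take expectations. Each of the three resulting terms is at most $C\mathcal E(h)$:

- the first by (12), since $(1+\ell_i)e^{-\ell_i/8}$ is bounded;
- the second by (14);
- the third by (11), since $\theta(1+\ell_i)\le b_i$.

Therefore $\theta(1+\ell_i)I_i\le C\mathcal E(h)$, and (13) completes the proof. ∎

### A.3 Proof of Theorem 2

Sum Lemma 4 over $i$, using $\sum_i|\partial_iG|\le1$, the first bound in (6), and $\lambda\ge1$. There is an absolute $C_2\ge1$ such that, for $\theta\in(0,1]$, the minimizer satisfies
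$$\sum_i\big((1+\ell_i)I_i+e^{-\ell_i}\big)\le C_2\lambda\theta^{-1/2}.\tag{15}$$

*A small penalty preserves the positive mean.* For $\theta\le1/2$, use the minimizer at $\theta$ as a competitor at $2\theta$. By (15),
$$V(2\theta)\le V(\theta)+C_2\lambda\sqrt\theta .$$
Taking $\ell=0$ shows that $V(\theta)\le V(0)+\theta m$, so $\limsup_{\theta\to0}V(\theta)\le V(0)$. Summing over dyadic scales gives
$$V(\theta)\le V(0)+3C_2\lambda\sqrt\theta .$$

Choose $\sqrt\theta=r/(3C_2)$. Then $V(\theta)\le-\lambda r$. The penalty is nonnegative, and so is $\sum_iI_i-a\mathrm D(\rho)$ by the log-Sobolev inequality on the torus. The minimizer therefore satisfies
$$\int G\rho\ge r,\qquad\sum_i\big((1+\ell_i)I_i+e^{-\ell_i}\big)\le M:=60C_2^2\,d/r^4 .$$

*The minimizer uses few frequencies.* Let
$$\mathcal A=\Big\{\alpha\in\mathbb Z^m:\sum_i(1+\ell_i)\alpha_i^2\le M/r^2\Big\}.$$
Since $2\sum_{j\ge1}e^{-j^2}<1$,
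$$|\mathcal A|\le e^{M/r^2}\prod_i\sum_{j\in\mathbb Z}e^{-(1+\ell_i)j^2}\le\exp\Big(\frac M{r^2}+\sum_ie^{-\ell_i}\Big)\le e^{2M/r^2}.$$

Let $\phi_{\mathcal A}$ be the Fourier projection of $\phi=\sqrt\rho$ onto $\mathcal A$. It is real because $\mathcal A=-\mathcal A$. We have $I_i=16\pi^2\sum_\alpha\alpha_i^2|\widehat\phi(\alpha)|^2$, so Markov's inequality gives $\|\phi-\phi_{\mathcal A}\|_2\le r/(4\pi)$. Hence $\|\rho-\phi_{\mathcal A}^2\|_1\le r/2$, and
$$\frac r2\le\int G\phi_{\mathcal A}^2\le\Big(\sum_{\alpha\in\mathcal A}|\widehat\phi(\alpha)|\Big)^2\max_{\alpha\in\mathcal A-\mathcal A}|\widehat G(\alpha)|\le|\mathcal A|\max_{\alpha\in\mathcal A-\mathcal A}|\widehat G(\alpha)| .$$

Thus some $\alpha$ with $\|\alpha\|_2^2\le4M/r^2$ satisfies $|\widehat G(\alpha)|\ge\frac r2e^{-2M/r^2}$. Since $M/r^2=O(\epsilon^{-6}\log(1/\delta))$, the theorem follows. ∎
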